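# The number of extremal functions needed to simulate a multivariate generalized Pareto distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to simulate a $d$-variate generalized Pareto vector is to draw extremal functions until one is accepted. This takes $d/\ell(\mathbf 1)$ draws on average, where $\ell(\mathbf 1)$ is the extremal coefficient. Mourahib, Kiriliouk and Segers obtained the same count for mixture models with arbitrary extreme directions. We ask how far it can be lowered by algorithms that, like theirs, know the coefficient matrix and the mixture weights and see the factors only through such draws. Draws are counted; arithmetic is not.

No improvement is possible if the algorithm must stay exact under small smooth perturbations of the factor densities. It then needs $d/\ell(\mathbf 1)$ draws at every model with positive factor densities and no singleton extreme direction.

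If exactness is required only within the mixture Hüsler–Reiss family, then $O((\ln d)^3)$ draws suffice, uniformly over the unknown variograms. Conversely, every algorithm valid throughout that family needs order $\ln d/\ln\ln d$ draws at some variogram, even if an error of $1/2$ in total variation is allowed.

## 1 Introduction

Multivariate generalized Pareto (mgp) distributions describe a random vector given that at least one of its components is large. They are obtained from a generator by a change of measure involving the maximum component, which makes them harder to simulate than the generator itself. The usual remedy is rejection sampling from the extremal functions of Dombry et al. [3]; see de Fondeville and Davison [6] and Engelke and Hitz [5]. Mourahib et al. [14] extend the method to mixture models, in which several groups of variables, called *extreme directions*, can be large separately. Their complexity, the expected number of draws per output, is $d/\ell(\mathbf 1)$. Under strong dependence, for instance on a fine grid in a fixed region, this is of order $d$.

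Several authors have sought faster methods for Hüsler–Reiss distributions with known variogram. Ho and Dombry [7] reduce the problem to truncated Gaussian vectors. Oesting et al. [16] note that equal weights are best for their rejection sampler based on extremal functions, and then optimize proposals with inflated variance. Liu et al. [13] simulate the max-stable process of a fixed bounded Gaussian field at $d$ sites for the price of $o(d^\epsilon)$ Gaussian vectors. They also raise the question of how the cost of the normalized spectral function, that is, of the mgp distribution, compares with that of one Gaussian vector. We know of no earlier bound on the number of draws that is sublinear in $d$ uniformly in the variogram. Lower bounds for general rejection sampling, such as those of Block and Polyanskiy [1], concern algorithms that must return one of their proposals.

We allow arbitrary adaptive algorithms, with the same access to the model as in [14]. The complexity turns out to depend on the class of models for which the algorithm has to be correct.

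| Algorithm must be exact on | Lower bound | Upper bound |
|---|---|---|
| a nonparametric neighborhood of a model with positive factor densities and no singleton extreme direction | $d/\ell(\mathbf 1)$ at that model (Theorem 3.1) | $d/\ell(\mathbf 1)$, by [14] |
| the mixture Hüsler–Reiss family | $c\ln d/\ln\ln d$ in the worst case (Theorem 5.1) | $C(\ln d)^3$ (Theorem 4.1) |

The second row is our main contribution. The upper bound uses linear combinations of a few Gaussian draws as a large supply of dependent proposals, and removes the resulting bias exactly. It is a statement about draws and not about running time; see Remark 4.7.

Section 2 fixes the setting and Section 3 treats the nonparametric case. Sections 4 and 5 give the two bounds for the Hüsler–Reiss family, and Section 6 lists open questions. The proofs are in the appendices.

## 2 Background

**Notation.** Put $D=\{1,\dots,d\}$. We write $|x|$ for the Euclidean norm, $\varphi_n$ for the standard normal density on $\mathbb R^n$, and $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. Densities are identified with measures, and $|\nu|$ is the mass of a measure $\nu$. The letters $c,C,C_1,C_2$ denote positive absolute constants.

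### 2.1 Mixture models

Let $A=(a_{jk})\in[0,1]^{d\times r}$ have unit row sums and no zero column, and put $J_k=\{j:a_{jk}>0\}$. Let $U^{(k)}$ be a random vector in $\mathbb R^{J_k}$ with a Lebesgue density and with $\mathsf E\exp(U^{(k)}_j)=1$ for all $j\in J_k$. The *mixture model* of [14] is the max-stable distribution with unit-Fréchet margins and stable tail dependence function

$$\ell(x)=\sum_{k=1}^r\mathsf E\max_{j\in J_k}\big\{a_{jk}x_j\exp(U^{(k)}_j)\big\}.$$

Its extreme directions are $J_1,\dots,J_r$. The *factor density* $f_k$ is the density of $U^{(k)}+(\ln a_{jk})_{j\in J_k}$. Define

$$\theta_k=\int e^{\max t}f_k(t)\,dt,\qquad w_k=\frac{\theta_k}{\ell(\mathbf 1)},\qquad \pi_k(t)=\frac{e^{\max t}f_k(t)}{\theta_k},\qquad q_{j,k}(t)=\frac{e^{t_j}f_k(t)}{a_{jk}}.$$

By [14, Proposition 5.1], a vector $Y$ with the associated mgp distribution $H$ arises as follows. Choose $k$ with probability $w_k$, take $T\sim\pi_k$ and an independent unit exponential variable $E$, and set

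$$Y_{J_k}=T-\max T+E,\qquad Y_j=-\infty\quad(j\notin J_k).\tag{2.1}$$

We have omitted a constant shift used in [14], which cancels in (2.1). If $Q\sim q_{j,k}$, then $\exp(Q-Q_j)$ is the $j$-th extremal function of the $k$-th rescaled factor.

In the *mixture Hüsler–Reiss model*, $U^{(k)}\sim\mathcal N(-\frac12\operatorname{diag}\Sigma^{(k)},\Sigma^{(k)})$ with $\Sigma^{(k)}$ positive definite. The variogram of a covariance matrix $\Sigma$ is $\Gamma_{ij}=\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}$.

### 2.2 Samplers

**Definition 2.1.** A *sampler* is a randomized algorithm with input $A$ and $(w_1,\dots,w_r)$. At each step, depending on all it has seen, it either requests a fresh draw from some $q_{j,k}$ or stops and returns a vector. Let $N_{j,k}$ be the number of draws from $q_{j,k}$, and let $N=\sum_{j,k}N_{j,k}$. The sampler is *exact* at a model if it stops almost surely and its output has distribution $H$.

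The output need not be one of the draws. The sampler is not given the factor densities, since it could then generate its own draws and $N$ would measure nothing.

Algorithm 1 of [14] is a sampler in this sense. Having chosen $k$, it repeatedly picks $j$ with probability proportional to $a_{jk}$, draws $Q\sim q_{j,k}$, and accepts with probability $e^{\max Q}/\sum_ie^{Q_i}$. The acceptance rate is $\theta_k/\sum_ia_{ik}$, so

$$\mathsf EN_{j,k}=a_{jk}/\ell(\mathbf 1),\qquad \mathsf EN=d/\ell(\mathbf 1).\tag{2.2}$$

## 3 Optimality of rejection sampling

For $\epsilon>0$, the *$\epsilon$-neighborhood* of a model consists of the models with the same $A$, the same $\theta_1,\dots,\theta_r$, and factor densities $(1+h_k)f_k$, where $h_k$ is infinitely differentiable and $|h_k|\le\epsilon$.

**Theorem 3.1.** *Consider a mixture model whose factor densities are positive almost everywhere. Suppose a sampler is exact on its $\epsilon$-neighborhood for some $\epsilon>0$ and has $\mathsf EN<\infty$ at the model. Then, at the model,*

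$$\mathsf EN_{j,k}\ge a_{jk}/\ell(\mathbf 1)\qquad\text{whenever }j\in J_k\text{ and }|J_k|\ge2.$$

*In particular, $\mathsf EN\ge d/\ell(\mathbf 1)$ if no extreme direction is a singleton.*

The theorem applies at every mixture logistic and mixture Hüsler–Reiss model of [14]. If $J_k$ is a singleton, then $T-\max T=0$ and no draw is needed. By (2.2), skipping those draws is the only possible improvement.

## 4 Simulation from the mixture Hüsler–Reiss model

**Theorem 4.1.** *There is a sampler that is exact at every mixture Hüsler–Reiss model and satisfies, at every such model,*

$$\mathsf EN\le C\sum_{k=1}^rw_k\{\ln(2|J_k|)\}^3\le C\{\ln(2d)\}^3.$$

By (2.1), it suffices to simulate from one $\pi_k$. In Sections 4.1–4.3 we drop the index $k$, write $d$ for $|J_k|$, and put $L=\ln d$. We may assume that $d$ exceeds an absolute constant, because rejection sampling needs at most $d$ draws on average.

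Let $W\sim\mathcal N(0,\Sigma)$. The law $q_j$ is Gaussian with covariance $\Sigma$, and under it

$$(Q_i-Q_j)_i\overset{d}=\big(W_i-W_j-\Gamma_{ij}/2+\ln(a_i/a_j)\big)_i.$$

Put $\mathbb C_j=\{t:t_j=\max t\}$ and, for a matrix $\Gamma'$ with zero diagonal,

$$\mathbb B_j(\Gamma')=\{x:x_i-x_j\le\Gamma'_{ij}/2+\ln(a_j/a_i)\text{ for all }i\}.$$

With $p_j=q_j(\mathbb C_j)=\mathsf P[W\in\mathbb B_j(\Gamma)]$, we have

$$\theta\pi=\sum_ja_j\,q_j(\,\cdot\cap\mathbb C_j),\qquad\theta=\sum_ja_jp_j.\tag{4.1}$$

We must therefore choose $j$ with the unknown probability $a_jp_j/\theta$, without visiting most indices, and then condition $q_j$ on an event that may be rare.

### 4.1 Recycling Gaussian draws

Let $X$ be a Gaussian vector with unknown mean and covariance. A *batch of order $m$* consists of $2m$ independent copies $X_1,X_1',\dots,X_m,X_m'$. Let $\bar X$ be their average. A *recycled copy* is

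$$X(u)=\bar X+\Big(1-\frac1{2m}\Big)^{1/2}\sum_{i=1}^mu_i\,\frac{X_i-X_i'}{\sqrt2},$$

where $u$ is uniform on $\{\pm m^{-1/2}\}^m$. It has the same law as $X$. Independent sign vectors $u^1,u^2,\dots$ give any number of recycled copies from one batch.

The next lemma limits their dependence. The underlying idea, that a random subspace of small dimension represents even a small set fairly, goes back to Klartag and Regev [12].

**Lemma 4.2.** *Let $f$ be measurable with values in $[0,1]$, and let $\mathsf Ef(X)\le p$, where $0<p\le1$.*

*(i) If $m\ge n\ln^2(1/p)$, then $\mathsf E\prod_{s=1}^nf(X(u^s))\le(C_1p)^n$, with $C_1\ge1$.*

*(ii) If $m\ge\max\{6,48\ln(1/p)\}$, then $\mathsf Ef(X(u^1))f(X(u^2))\le3p^{3/2}$.*

A *procedure* is a randomized map that takes one copy of $X$ and either returns a point or fails. Its *output measure* $\nu$ assigns to a set the probability that a point of that set is returned.

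**Proposition 4.3.** *Let $K$ be an integer larger than an absolute constant. Any procedure can be turned into an algorithm, not depending on the law of $X$, that uses at most $C\ln K$ independent copies of $X$ on average and has the following property. Whenever $X$ is Gaussian and $|\nu|\le K^{-4}$, its output measure is exactly $(K/2)\nu$.*

This is a Gaussian counterpart of the linear Bernoulli factories of Keane and O'Brien [11] and Nacu and Peres [15]. Like them, it uses a series of increasingly rare corrections. With coins, multiplication by $K$ costs order $K$ tosses [8]; here it costs order $\ln K$ draws.

### 4.2 A pilot run

Write $\ell_\Gamma$ for the Hüsler–Reiss stable tail dependence function with variogram $\Gamma$. The following inequality shows that it is enough to estimate $\Gamma$ with relative error $1/L$.

**Proposition 4.4.** *For $d\ge2$, $b\in(0,\infty)^d$ and $t\ge1$,*

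$$\ell_{t^2\Gamma}(b)\le t^{80\ln d}\,\ell_\Gamma(b).$$

**Proposition 4.5.** *From a fixed number, at most $CL^3$, of draws from $q_1$, one can compute random integers $n_1,\dots,n_d\in\{1,\dots,d\}$ such that, with $S=\sum_ja_j/n_j$,*

$$\mathsf P[\,p_j\le1/n_j\text{ for all }j\,]\ge1-2d^{-13},\qquad\mathsf ES\le C_2\theta.$$

### 4.3 Simulation algorithm

Put $\kappa=\lceil13L\rceil$ and $\bar\kappa=\lceil e^2C_1\kappa\rceil$. A *round* has three steps.

1. Make a fresh pilot run, and choose $j$ with probability $a_j/(n_jS)$.
2. Draw a batch of order $\lceil\kappa L^2\rceil$ from $q_j$, and form $\kappa n_j$ recycled copies.
3. Call the copies in $\mathbb C_j$ *candidates*, and let $Z$ be their number.

Step 3 assigns each point to a single index, as in the union sampler of Karp et al. [10]. The factor $n_j$ cancels between steps 1 and 2, so the mean measure of the candidates is proportional to $\pi$, however poor the pilot. A bias arises only because a round may produce too many candidates. We separate this case by defining two ways to finish a round.

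- The *ordinary procedure* returns each candidate with probability $1/\bar\kappa$ if $Z\le\bar\kappa$.
- The *overflow procedure* returns each candidate with probability $1/(\bar\kappa d)$ if $Z>\bar\kappa$.

Both fail otherwise. Note that $Z\le\kappa d\le\bar\kappa d$. We regard the overflow procedure as acting on a single Gaussian vector, made up of the pilot draws and one batch from each of $q_1,\dots,q_d$.

> **Algorithm A.** Repeat the following attempt independently until a point is returned.
>
> - With probability $1/2$, run the ordinary procedure.
> - With probability $d^{-2}$, run the overflow procedure amplified by Proposition 4.3 with $K=d^3$.
> - With the remaining probability, fail.

Appendix B shows that the returned point has law $\pi$ and that $O(L^3)$ draws are used on average.

### 4.4 Max-stable vectors and arithmetic cost

We return to the full mixture model. The algorithm of [3] simulates a max-stable vector from $d$ extremal functions on average. Combining Theorem 4.1 with the normalized spectral representation of Oesting et al. [17] lowers this count under strong dependence.

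**Corollary 4.6.** *If $\ell(\mathbf 1)$ is supplied as an additional input, every mixture Hüsler–Reiss max-stable vector can be simulated exactly from at most $C\ell(\mathbf 1)\{\ln(2d)\}^4$ draws on average.*

**Remark 4.7.** Algorithm A is not offered as a practical method. Its constants are large, and the number of arithmetic operations in the amplification step, though almost surely finite, has infinite mean. Omitting that step gives, for a factor of dimension $d$, a polynomial expected number of operations and a total variation error $O(d^{-11})$; see (B.3).

## 5 A lower bound for the Hüsler–Reiss model

Here $r=1$, so the input of the sampler reveals only $d$.

**Theorem 5.1.** *Let $d$ be sufficiently large. Suppose that, at every $d$-variate Hüsler–Reiss model, a sampler stops almost surely and its output is within $1/2$ of $H$ in total variation. Then at some such model*

$$\mathsf EN\ge c\,\frac{\ln d}{\ln\ln d}.$$

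The hard models consist of $n$ groups of variables. One group almost always contains the largest component of $Y$, but is difficult to recognize.

Let $n$ be the largest integer with $n(n^4+1)^n\le d$, so that $n\sim\ln d/(4\ln\ln d)$. Consider the grid

$$\mathcal X=\{0,n^{-2},2n^{-2},\dots,n^2\}^n\subset\mathbb R^n.$$

Split $D$ into groups $D_1,\dots,D_n$. Give each $i\in D$ a label $x_i\in\mathcal X$, in such a way that every label occurs in every group. For orthogonal projections $\Pi_1,\dots,\Pi_n$ of $\mathbb R^n$, and for $\tau>0$ and $\rho>\max_{x\in\mathcal X}|x|$, let $\Sigma$ be the covariance matrix of

$$W_i=\langle\Pi_\alpha x_i,G_\alpha\rangle+\big(\rho^2-|\Pi_\alpha x_i|^2\big)^{1/2}\eta_\alpha+\tau\zeta_i,\qquad i\in D_\alpha.\tag{5.1}$$

Here $G_\alpha\in\mathbb R^n$ and $\eta_\alpha,\zeta_i\in\mathbb R$ are independent and standard normal. The matrix $\Sigma$ is positive definite and block diagonal. The middle term makes its diagonal constant, so the mean of the generator says nothing about the projections.

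One projection will be the identity $I$. The others will be of the form $P_u=I-uu^\top$ with $|u|=1$. Define

$$\vartheta(\Pi)=\int\max_{x\in\mathcal X}\varphi_n(z-\Pi x)\,dz.$$

This is the limit of a group's extremal coefficient as $\tau\to0$ and $\rho\to\infty$. Removing one dimension reduces it sharply, yet is hard to detect.

**Lemma 5.2.** *For every unit vector $u$, we have $\vartheta(P_u)\le4n^{-3/2}\vartheta(I)$.*

**Lemma 5.3.** *Let $G^1,\dots,G^m$ be independent standard normal vectors in $\mathbb R^n$, with $m\le n-2$, and let $u$ be an independent uniform unit vector. The total variation distance between the laws of $(G^s)_{s\le m}$ and $(P_uG^s)_{s\le m}$ is at most $\frac12\sqrt{m/(n-m-1)}$.*

Lemma 5.3 is due to Eldan [4], with a slightly different bound. We include the short proof.

## 6 Conclusion

The complexity $d/\ell(\mathbf 1)$ of [14] is exactly the price of being correct for general factor densities, apart from singleton extreme directions. Within the mixture Hüsler–Reiss family, the worst-case number of draws is instead $(\ln d)^{\Theta(1)}$.

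Two questions remain. The first is the exponent, which our bounds place between one and three. The second is whether, for an arbitrary known variogram, the total running time of exact simulation can be kept within a polylogarithmic factor of the time needed for one Gaussian vector.

## A Proofs of Section 3

**Proof of Theorem 3.1.** Fix $k$ with $|J_k|\ge2$, an index $j\in J_k$, and $\lambda>0$. Consider the smooth functions $h$ of the differences $(t_j-t_i)_{i\in J_k\setminus\{j\}}$ with compact support in $(\lambda,\infty)^{|J_k|-1}$. They form an infinite-dimensional space. Hence some nonzero $h$ satisfies

$$\int hf_k=0,\qquad\int e^{t_i}hf_k=0\quad(i\in J_k).$$

Rescale it so that $|h|\le\min(\epsilon,1/2)$. Replacing $f_k$ by $(1+h)f_k$ gives a model with the same $A$, whose objects we mark with a prime. On the support of $h$ we have $\max t=t_j$, so $\theta_k'=\theta_k$. The new model thus lies in the $\epsilon$-neighborhood and gives the sampler the same input.

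Put $\Delta=\int|h|e^{t_j}f_k>0$. Let $g(y)=\operatorname{sign}h(y_{J_k})$ if the finite coordinates of $y$ are exactly those in $J_k$, and let $g(y)=0$ otherwise. Since $h$ is invariant under common shifts of its arguments, (2.1) gives

$$2\,\mathrm{TV}(H,H')\ge\int g\,d(H'-H)=\Delta/\ell(\mathbf 1).$$

Also $2\,\mathrm{TV}(q_{i,k},q'_{i,k})=\int|h|e^{t_i}f_k/a_{ik}$. This equals $\Delta/a_{jk}$ for $i=j$ and is at most $e^{-\lambda}\Delta/a_{ik}$ for $i\ne j$.

Run the sampler at both models with the same internal randomness, coupling each pair of draws maximally until the first disagreement. The outputs agree if the draws never disagree. Summing over the step at which they first do so gives

$$\mathrm{TV}(H,H')\le\sum_{i\in J_k}\mathsf EN_{i,k}\;\mathrm{TV}(q_{i,k},q'_{i,k}),$$

with expectations taken at the original model. Therefore

$$\frac1{\ell(\mathbf 1)}\le\frac{\mathsf EN_{j,k}}{a_{jk}}+e^{-\lambda}\sum_{i\in J_k\setminus\{j\}}\frac{\mathsf EN_{i,k}}{a_{ik}}.$$

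Let $\lambda\to\infty$. The last assertion follows from $\sum_{j,k}a_{jk}=d$. ∎

## B Proofs of Section 4

We use two published results.

**(F1)** Chen et al. [2, Theorem 1(i)]. Let $X^1,\dots,X^n$ be jointly Gaussian vectors, and let $\lambda\ge1$. Suppose their joint covariance matrix is at most $\lambda$ times its block diagonal, in the positive semidefinite order. Then, for nonnegative measurable $f_s$,

$$\mathsf E\prod_sf_s(X^s)\le\prod_s\big(\mathsf Ef_s(X^s)^\lambda\big)^{1/\lambda}.$$

The result is stated there for centered vectors; means can be absorbed into the $f_s$.

**(F2)** Vershynin [18, Theorem 4.6.1]. For $t\ge0$, an $m\times n$ matrix of independent uniform signs has operator norm at most $\sqrt m+C(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$.

**Proof of Lemma 4.2.** The average $\bar X$ and the differences $X_i-X_i'$ are independent. Given the signs, the recycled copies are therefore jointly Gaussian, each with the law of $X$, and their cross-covariances are $R_{ss'}\operatorname{Cov}(X)$, where

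$$R_{ss'}=\frac1{2m}+\Big(1-\frac1{2m}\Big)\langle u^s,u^{s'}\rangle.$$

Let $\lambda\ge1$ be the largest eigenvalue of $R$. By (F1) and $f^\lambda\le f$, the conditional expectation of the product is at most $p^{n/\lambda}$.

(i) Let $V$ be the matrix with columns $u^1,\dots,u^n$. Then $\sqrt\lambda\le\sqrt{n/m}+\|V\|$. By (F2),

$$\sqrt\lambda-1\le C(\sqrt n+\omega)/\sqrt m$$

for a random variable $\omega\ge0$ with $\mathsf P[\omega>t]\le2e^{-t^2}$. Now use $1-1/\lambda\le2(\sqrt\lambda-1)$ and $n\ln(1/p)\le\sqrt{nm}$ to get

$$p^{n/\lambda}\le p^n\exp\{2C\sqrt n(\sqrt n+\omega)\}\le p^n\exp\{(2C+2C^2)n+\omega^2/2\}.$$

Since $\mathsf Ee^{\omega^2/2}\le3$, the claim follows.

(ii) If $|\langle u^1,u^2\rangle|\le1/4$, then $\lambda=1+|R_{12}|\le4/3$, and the conditional expectation is at most $p^{3/2}$. By Hoeffding's inequality, the opposite event has probability at most $2e^{-m/32}\le2p^{3/2}$. ∎

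**Proof of Proposition 4.3.** Put

$$K_0=K,\qquad K_{l+1}=\lfloor K_l^{6/5}\rfloor,\qquad m_l=\lceil192\ln K_l\rceil.$$

For $K$ large, $K_l^{1/5}\ge3/2$ and $K_{l+1}\ge4m_{l+1}K_l$ for all $l\ge0$. Let $X^{(0)}=X$, and let $X^{(l+1)}$ be a batch of order $m_l$ of $X^{(l)}$. Then $X^{(l+1)}$ is itself a Gaussian vector, made of $\prod_{i\le l}(2m_i)$ independent copies of $X$.

Let $\mathcal P_0$ be the given procedure. Suppose $\mathcal P_l$ acts on $X^{(l)}$ and has output measure $\nu_l$. From $X^{(l+1)}$, form $K_l$ recycled copies of $X^{(l)}$, and run $\mathcal P_l$ on each with independent internal randomness. Define two procedures acting on $X^{(l+1)}$.

- $\mathcal F_l$ returns the output of the first successful run, if there is one.
- $\mathcal P_{l+1}$ picks a run uniformly at random, and returns its output if both that run and some earlier run succeeded.

Let $\phi_l$ be the output measure of $\mathcal F_l$. Every success is either the first or a later one, so

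$$K_l\nu_l=\phi_l+K_l\nu_{l+1}.\tag{B.1}$$

Suppose $|\nu_l|\le K_l^{-4}$. By Lemma 4.2(ii), two given runs both succeed with probability at most $3K_l^{-6}$. A union bound over the earlier runs gives

$$|\nu_{l+1}|\le\tfrac32K_l^{-5}\le K_l^{-24/5}\le K_{l+1}^{-4}.$$

By induction, $|\nu_l|\to0$. Hence (B.1) telescopes to $\nu=\sum_{l\ge0}\phi_l/K_l$.

The algorithm runs $\mathcal F_l$ with probability $K/(2K_l)$, for $l\ge0$. These probabilities sum to less than one, and it fails with the remaining probability. Its output measure is $(K/2)\nu$. The expected number of copies used is

$$\sum_{l\ge0}\frac K{2K_l}\prod_{i\le l}(2m_i).$$

The first term is $m_0$, and each further term is at most half the preceding one. The sum is thus at most $2m_0$. ∎

**Proof of Proposition 4.4.** Write $\Sigma_{ij}=\langle v_i,v_j\rangle$ with distinct $v_j\in\mathbb R^d$. Completing the square, as in Vitale's representation of the Wills functional [19], gives

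$$F(t):=\ell_{t^2\Gamma}(b)=\int\max_jb_j\varphi_d(z-tv_j)\,dz.\tag{B.2}$$

Fix $t>0$, put $x_j=tv_j$, and let $g$ be the integrand. For almost every $z$, the maximum is attained at a unique index $J(z)$, and $\nabla g(z)=-(z-x_{J(z)})g(z)$. Let $V$ have density $g/F(t)$, and put $J=J(V)$ and $\xi=V-x_J$. Differentiation under the integral, justified by dominated convergence, gives

$$tF'(t)/F(t)=\mathsf E\langle x_J,\xi\rangle.$$

It suffices to bound this by $80\ln d$.

Let $\xi'$ be an independent standard normal vector. Let $\psi(z)$ be the point of $\{x_1,\dots,x_d\}$ nearest to $z$, with ties broken by index. The field $\Psi(z)=\mathsf E\psi(z+\xi')$ is smooth and bounded, has bounded derivatives, and satisfies $\operatorname{div}\Psi(z)=\mathsf E\langle\psi(z+\xi'),\xi'\rangle$. The function $g$ is Lipschitz with Gaussian decay, so integration by parts gives

$$\mathsf E\langle\psi(V+\xi'),\xi\rangle=\mathsf E\langle\Psi(V),\xi\rangle=\mathsf E\operatorname{div}\Psi(V)=\mathsf E\langle\psi(V+\xi'),\xi'\rangle.$$

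Put $\delta=\psi(V+\xi')-x_J$. Since $\mathsf E\langle x_J,\xi'\rangle=0$, it follows that

$$\mathsf E\langle x_J,\xi\rangle=\mathsf E\langle\delta,\xi'-\xi\rangle.$$

Define the seminorm $\|y\|_*=\max_{i\ne j}|\langle y,x_i-x_j\rangle|/|x_i-x_j|$. As $\delta$ is a difference of two of the points $x_j$, we have $|\langle\delta,y\rangle|\le|\delta|\,\|y\|_*$ for all $y$. The nearest-point property gives $|\xi+\xi'-\delta|\le|\xi+\xi'|$, that is, $|\delta|^2\le2\langle\delta,\xi+\xi'\rangle$. Hence $|\delta|\le2(\|\xi\|_*+\|\xi'\|_*)$, and

$$\langle\delta,\xi'-\xi\rangle\le4\|\xi\|_*^2+4\|\xi'\|_*^2.$$

Bounding the maximum by a sum gives $\mathsf E\exp(\|\xi'\|_*^2/4)\le\binom d2\sqrt2\le d^2$. The density of $\xi$ is at most $\sum_jb_j\varphi_d/F(t)\le d\,\varphi_d$, because $F(t)\ge\max_jb_j$. So $\mathsf E\exp(\|\xi\|_*^2/4)\le d^3$. By Jensen's inequality,

$$\mathsf E\|\xi'\|_*^2\le8\ln d,\qquad\mathsf E\|\xi\|_*^2\le12\ln d.$$

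Thus $tF'(t)/F(t)\le80\ln d$. ∎

**Proof of Proposition 4.5.** Put $t=1+1/L$, $a_*=\max_ja_j$ and $b_j=(a_j/a_*)^t$. Note that $a_*\le\theta=\ell_\Gamma(a)$. Applying (4.1) with covariance $t^2\Sigma$ and weights $b$ gives

$$\sum_jb_j\,\mathsf P[W\in\mathbb B_j(t\Gamma)]=\ell_{t^2\Gamma}(b)\le e^{80}\ell_\Gamma(b)\le e^{80}\theta/a_*,$$

by Proposition 4.4 and $b\le a/a_*$. If $a_j/a_*\ge1/d$, then $a_j/a_*\le d^{t-1}b_j=eb_j$. So $a_j/a_*\le eb_j+1/d$ for every $j$, and

$$\sum_ja_j\,\mathsf P[W\in\mathbb B_j(t\Gamma)]\le(e^{81}+1)\theta.\tag{$*$}$$

If $Q,Q'\sim q_1$ are independent, then $(Q-Q')/\sqrt2$ is a copy of $W$. The pilot uses only such copies.

*Estimating $\Gamma$.* This step is the Johnson–Lindenstrauss argument [9]. Take $m=\lceil1080L^3\rceil$ copies $W^s$, put $\epsilon=1/(3L)$, and set

$$\hat\Gamma_{ij}=\frac1{(1-\epsilon)m}\sum_{s=1}^m(W^s_i-W^s_j)^2.$$

We have $\mathsf P[|\chi^2_m/m-1|>\epsilon]\le2e^{-m\epsilon^2/8}$ and $(1+\epsilon)/(1-\epsilon)\le t$. Hence the event $\Omega=\{\Gamma\le\hat\Gamma\le t\Gamma\text{ entrywise}\}$ has probability at least $1-d^{-13}$.

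*Estimating the $p_j$.* Put $\beta=1/\{4(1+C_1^2)\}$. Take $\lceil28L/\beta^2\rceil$ further independent batches of $W$, each of order $\lceil2L^2\rceil$, and form $d$ recycled copies from each. Let $\hat p_j$ be the fraction of all these copies that lie in $\mathbb B_j(\hat\Gamma)$. Set

$$n_j=\max\big\{1,\min\{d,\lfloor\beta/(4\hat p_j)\rfloor\}\big\},$$

with $n_j=d$ if $\hat p_j=0$. In total, $O(L^3)$ draws have been used.

If $p_j<1/d$, then $p_j\le1/n_j$ automatically. Suppose $p_j\ge1/d$, and let $V_j$ be the fraction of the copies from one batch that lie in $\mathbb B_j(\Gamma)$. Then $\mathsf EV_j=p_j$, and Lemma 4.2(i) gives

$$\mathsf EV_j^2\le p_j/d+C_1^2p_j^2\le(1+C_1^2)p_j^2.$$

By the Paley–Zygmund inequality, $\mathsf P[V_j\ge p_j/2]\ge\beta$. By Hoeffding's inequality, at least a fraction $\beta/2$ of the batches have this property, except with probability at most $d^{-14}$. On $\Omega$ we then have $\hat p_j\ge\beta p_j/4$, and hence $n_j\le1/p_j$. A union bound over $j$ proves the first assertion.

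Finally, $1/n_j\le8\hat p_j/\beta+1/d$ and $\mathsf E\hat p_j\le\mathsf P[W\in\mathbb B_j(t\Gamma)]+d^{-13}$. Together with $(*)$ and $\sum_ja_j\le d\theta$, these give $\mathsf ES\le C_2\theta$. ∎

**Proof of Theorem 4.1.** Given the pilot and the chosen index $j$, every recycled copy has law $q_j$. By (4.1), the expected number of candidates in a set $B$ is

$$\mathsf E\sum_j\frac{a_j}{n_jS}\,\kappa n_j\,q_j(B\cap\mathbb C_j)=\gamma\,\pi(B),\qquad\gamma:=\kappa\theta\,\mathsf E[1/S].$$

Jensen's inequality and Proposition 4.5 give $\gamma\ge\kappa/C_2$.

Next, condition on $j$ and on a pilot with $p_j\le1/n_j$. Since $\ln n_j\le L$, Lemma 4.2(i) applies with $n=\kappa$ and $p=1/n_j$. It yields

$$\mathsf E\binom Z\kappa\le\binom{\kappa n_j}\kappa\Big(\frac{C_1}{n_j}\Big)^\kappa\le(eC_1)^\kappa.$$

If $Z>\bar\kappa$, then $\binom Z\kappa\ge(\bar\kappa/\kappa)^\kappa\ge(e^2C_1)^\kappa$. This event therefore has conditional probability at most $e^{-\kappa}\le d^{-13}$. Unconditionally, $\mathsf P[Z>\bar\kappa]\le3d^{-13}\le d^{-12}$.

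The output measures of the ordinary and overflow procedures thus satisfy

$$\nu_{\rm ord}+d\,\nu_{\rm over}=(\gamma/\bar\kappa)\,\pi,\qquad|\nu_{\rm over}|\le d^{-12},\qquad\gamma/\bar\kappa\ge c.\tag{B.3}$$

So Proposition 4.3 applies with $K=d^3$. One attempt of Algorithm A has output measure

$$\frac12\,\nu_{\rm ord}+d^{-2}\,\frac{d^3}2\,\nu_{\rm over}=\frac\gamma{2\bar\kappa}\,\pi.$$

The first point returned has law $\pi$, and the expected number of attempts is bounded by an absolute constant. The expected number of draws in one attempt is

$$O(L^3)+d^{-2}\cdot O(L)\cdot O(dL^3)=O(L^3).$$

Wald's identity gives the bound for one factor. Choosing $k$ with probability $w_k$ and applying (2.1) completes the proof. ∎

**Proof of Corollary 4.6.** Let $\sigma_1<\sigma_2<\cdots$ be the points of a unit-rate Poisson process, and let $Y^1,Y^2,\dots$ be independent copies of $Y$, independent of that process. By (2.1), $\ell(\mathbf 1)\,\mathsf E\max_jx_je^{Y_j-\max Y}=\ell(x)$. Hence

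$$M=\max_{s\ge1}\ \frac{\ell(\mathbf 1)}{\sigma_s}\exp(Y^s-\max Y^s)$$

has the required law. Stop as soon as $\ell(\mathbf 1)/\sigma_s$ falls below every component of the current maximum. The vectors simulated are those with $\sigma_s\le\sigma^*:=\ell(\mathbf 1)\max_j(1/M_j)$.

The variable $\sigma^*$ is a stopping time of the marked Poisson process, so the expected number of these vectors is $\mathsf E\sigma^*$. Each $1/M_j$ is unit exponential, and a union bound gives $\mathsf E\sigma^*\le\ell(\mathbf 1)(1+\ln d)$. Apply Theorem 4.1 and Wald's identity. ∎

## C Proofs of Section 5

**Proof of Lemma 5.2.** The function $g(z)=\max_{x\in\mathcal X}\varphi_n(z-x)$ factorizes as $\prod_ig_1(z_i)$. For $y\perp u$,

$$\varphi_{n-1}(y-P_ux)=\sup_s\varphi_n(y+su-x)/\varphi_1(0).$$

On any line, the supremum of $g$ is at most half its total variation. Hence

$$\vartheta(P_u)=\frac1{\varphi_1(0)}\int_{u^\perp}\sup_sg(y+su)\,dy\le\frac1{2\varphi_1(0)}\int|\langle u,\nabla g\rangle|\le\frac{\sqrt n}{2\varphi_1(0)}\,\frac{\int|g_1'|}{\int g_1}\,\vartheta(I),$$

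where we used $\sum_i|u_i|\le\sqrt n$. The one-dimensional grid has $n^4$ gaps of length $n^{-2}$, so

$$\int|g_1'|=2\varphi_1(0)+2n^4\{\varphi_1(0)-\varphi_1(n^{-2}/2)\}\le\tfrac94\varphi_1(0).$$

Also $\int g_1\ge n^2\varphi_1(1/2)\ge n^2/3$. Substituting these bounds proves the lemma. ∎

**Proof of Lemma 5.3.** Both laws are invariant under a common orthogonal transformation of the $m$ vectors. Their distance therefore equals that between the laws of the Gram matrices. These are Wishart with $n$ and $n-1$ degrees of freedom, and the density of the first with respect to the second is proportional to $\det^{1/2}$.

Under the second law, the determinant is a product of independent $\chi^2_{n-i}$ variables, $i=1,\dots,m$. The Gaussian Poincaré inequality gives $\operatorname{Var}\chi_\nu\le1$, so $(\mathsf E\chi_\nu)^2\ge\nu-1$. The second moment of the density ratio is thus

$$\prod_{i=1}^m\frac{n-i}{(\mathsf E\chi_{n-i})^2}\le\prod_{i=1}^m\frac{n-i}{n-i-1}=1+\frac m{n-m-1}.$$

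The Cauchy–Schwarz inequality gives the claim. ∎

**Proof of Theorem 5.1.** Put $m=\lfloor n/10\rfloor$. Under $\mathsf P_0$, let $\Pi_\alpha=P_{u_\alpha}$ for every $\alpha$, with independent uniform unit vectors $u_\alpha$. Under $\mathsf P_\alpha$, make the same choice except that $\Pi_\alpha=I$. Rewrite (5.1) as

$$W_i=\langle x_i,\Pi_\alpha G_\alpha\rangle+\rho\eta_\alpha+\tau\zeta_i-\epsilon_i\eta_\alpha,\qquad0\le\epsilon_i\le|x_i|^2/\rho.\tag{C.1}$$

*Location of the maximum.* Let $\theta(D_\alpha)=\mathsf E\max_{i\in D_\alpha}\exp(W_i-\Sigma_{ii}/2)$. By the translation invariance of (B.2), this coefficient depends only on the variogram. We may therefore compute it with the common term $\rho\eta_\alpha$ deleted from (C.1).

After this deletion, each of the finitely many normalized exponentials converges in $L^1$ as $\tau\to0$ and $\rho\to\infty$, uniformly in $\Pi_\alpha$. Hence $\theta(D_\alpha)\to\vartheta(\Pi_\alpha)\ge1$ uniformly. Fix $\tau$ so small that $\theta(D_\alpha)/\vartheta(\Pi_\alpha)\in[1/2,3/2]$ for all groups, all projections and all large $\rho$.

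The largest component of $Y$ lies in $D_{\alpha'}$ with probability at most $\theta(D_{\alpha'})/\ell(\mathbf 1)\le\theta(D_{\alpha'})/\theta(D_\alpha)$. By Lemma 5.2, every model that can occur under $\mathsf P_\alpha$ satisfies

$$H(\text{the largest component lies in }D_\alpha)\ge1-12n^{-1/2}.\tag{C.2}$$

*Information about one group.* Let $W^1,W^2,\dots$ be independent copies of (5.1), given the projections. If the $s$-th request is for $q_j$, answer it with

$$W^s-\tfrac12(\rho^2+\tau^2)\mathbf 1+\Sigma_{\cdot j}.$$

For $j\notin D_\alpha$, the column $\Sigma_{\cdot j}$ does not depend on $\Pi_\alpha$. Until the sampler makes a request in $D_\alpha$, it learns about $\Pi_\alpha$ only through the vectors $W^s_{D_\alpha}$.

Consider the law of $(W^s_{D_\alpha})_{s\le m}$. Given everything except the $\zeta_i$, the terms $\epsilon_i\eta_\alpha$ in (C.1) shift a Gaussian vector with covariance $\tau^2I$. Deleting them changes the law by at most $\sqrt{md}\,\max_x|x|^2/(\rho\tau)$ in total variation. Take $\rho$ large enough that this is at most $1/n$. What remains is a fixed function of $(\Pi_\alpha G^s_\alpha)_{s\le m}$ and independent noise. By Lemma 5.3, the laws of $(W^s_{D_\alpha})_{s\le m}$ under $\mathsf P_\alpha$ and $\mathsf P_0$ are within $1/6+o(1)$ of each other.

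*Counting draws.* Let $\mathcal E_\alpha$ be the event that at least one of the following happens:

- one of the first $m$ requests is in $D_\alpha$;
- $N\le m$ and the largest component of the output, with ties broken by index, lies in $D_\alpha$.

This event is decided before any request in $D_\alpha$ is answered. It is therefore a function of $(W^s_{D_\alpha})_{s\le m}$, the variables of the other groups, and the sampler's internal randomness. The last two are independent of the first and have the same law under $\mathsf P_0$ and $\mathsf P_\alpha$. Thus

$$\mathsf P_\alpha[\mathcal E_\alpha]\le\mathsf P_0[\mathcal E_\alpha]+1/6+o(1).$$

At most $m+1$ of the events $\mathcal E_1,\dots,\mathcal E_n$ occur together. So some $\alpha$ has $\mathsf P_0[\mathcal E_\alpha]\le(m+1)/n$, and hence $\mathsf P_\alpha[\mathcal E_\alpha]\le4/15+o(1)$.

On the other hand, (C.2) and the accuracy of the sampler show that, under $\mathsf P_\alpha$, the largest component of the output lies in $D_\alpha$ with probability at least $1/2-o(1)$. For large $d$, it follows that

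$$\mathsf P_\alpha[N>m]\ge\tfrac12-\tfrac4{15}-o(1)\ge\tfrac15.$$

The same bound holds for some fixed choice of the projections. At that model $\mathsf EN\ge n/50$, and $n\sim\ln d/(4\ln\ln d)$. ∎
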